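# A QUARTER TURN: LINK-INDEPENDENT DYNAMICS OF EQUAL-ANGLE MUON STEPS IN GAUSSIAN MULTI-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient flow learns the hidden subspace of a Gaussian multi-index model in stages, with plateaus that depend on the link function. We show that the equal-angle Grassmann step of the PLUM optimizer removes this dependence. Assume population gradients of the squared loss, the exact matrix sign, and a head that is refit at every step. Start from a random rank-$r$ basis in $\mathbb R^m$, with hidden dimension $k\le r\le m/2$. With high probability, all $k$ principal angles to the hidden subspace decrease at unit speed, up to an error $O(k^{3/2}/\sqrt m)$. They nearly vanish together after a total rotation of $\arccos\sqrt{r/m}<\pi/2$. The bound is uniform over step sizes, momentum, and all square-integrable links that depend on all $k$ directions. For $r\gtrsim k\log^4(2k)$ the error is $O(\sqrt{k/m}\log^2(2k))$, which for $k\ge2$ is optimal up to the logarithm. When $m$ is large relative to $k$, interleaving random equal-angle steps gives linear convergence at a link-independent rate. For fixed rank and a polynomial head, a momentum-free variant with a randomized warm-up attains the same limiting trajectory from $\widetilde O(m^s)$ samples, where $s$ is the leap exponent.

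## 1 INTRODUCTION

A low-rank layer $W=UY^\top$ is useful only if its basis $U$ finds the right subspace. PLUM (Anonymous, 2027) trains an orthonormal basis with the matrix sign of its momentum, so that all active directions rotate through one common angle. That paper uses the equal angles to make geodesics and momentum transport cheap, and it proves a stationarity rate. Stationarity does not show that the subspace is found. In high dimension, a random basis can already be nearly stationary.

The standard setting for this question is the Gaussian multi-index model

$$x\sim N(0,I_m),\qquad \mathbb E[y\mid x]=f_0(U_\star^\top x),\qquad U_\star^\top U_\star=I_k,\tag{1}$$

fitted by a predictor $g(U^\top x)$. Bietti et al. (2023) refit the *head* $g$ continuously and move $U$ by Grassmann gradient flow. The flow visits a sequence of saddles. Its longest plateau scales as $m^{s-1}$, where the leap exponent $s$ is determined by the Hermite expansion of the link $f_0$.

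We show that equal-angle steps on the same objective follow a trajectory of angles that barely depends on the link. In principal coordinates, the descent direction is

$$Z\sin\Theta\,H\cos\Theta\,V^\top,\qquad H\succ0,\tag{2}$$

where $Z,V$ have orthonormal columns and $\Theta$ holds the principal angles to the target. The link enters only through $H$. If $\Theta=\theta I$, the matrix sign of (2) is $ZV^\top$. The matrix $H$ cancels, and the step follows the geodesic to the target.

A random basis does not have exactly equal angles. When $r=k$, their cosines differ by constant factors. Moreover, $H$ changes at every step and can be arbitrarily ill-conditioned, so additive perturbation bounds for the matrix sign do not help.

Our proof uses an exact identity instead. The target has a *non-orthogonal* basis whose angles to the current subspace all decrease by exactly the step angle. This basis depends on $H$, but the product of the tangents of its angles does not. A mean of the principal angles therefore falls at least at unit speed. No single angle can fall faster, so none can lag far behind. PLUM's parallel transport preserves the form (2), which extends the argument to momentum.

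The contributions are the following. All use the exact matrix sign and a refit head, and the first three use population gradients.

- **A common trajectory.** From random initialization, every principal angle tracks $\arccos\sqrt{r/m}-\tau$ until this value reaches zero, where $\tau$ is the sum of the step angles. The error bound does not depend on the link, the schedule, or the momentum (Theorem 1, Corollary 1).
- **Sharpness.** For $k\ge2$, no link-independent error bound can be of smaller order than $\sqrt{k/m}$. Normalized gradient descent has no comparable guarantee (Theorem 2).
- **Linear convergence.** Random equal-angle steps remove the error floor. For fixed $k$, each pair of steps multiplies the error by $O(m^{-1/2})$ (Theorem 3).
- **Finite samples.** For fixed rank and head degree, one momentum-free schedule recovers the subspace from $\widetilde O(m^s)$ samples. It works whenever the labels have bounded fourth moment and the truncated link depends on all $k$ directions (Theorem 4).

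## 2 Related Work

**Multi-index models.** Ben Arous et al. (2021) relate the search phase of online SGD to the information exponent when $k=1$. Abbe et al. (2023) introduce leap complexity and prove saddle-to-saddle guarantees for a special class of links. Bietti et al. (2023) treat general links under population gradient flow, and we use their objective. They also argue informally that about $m^s$ samples should suffice. Dandi et al. (2024) analyze one large step with polynomial batch size and several steps with linear batch size. The spectral estimator of Damian et al. (2025) needs fewer samples than Theorem 4. The point of that theorem is that a link-independent gradient schedule suffices.

**Matrix-sign dynamics.** For Muon (Jordan et al., 2024), Ma et al. (2026) prove convergence independent of the condition number in matrix factorization, without momentum. Kang et al. (2026) and Rhee et al. (2026) study uniform growth of singular values in that problem. Shulgin et al. (2026) explain on quadratics why row-isotropic iterates can be fast regardless of conditioning. This is the closest precedent for the cancellation in (2). Our result covers nonlinear links, momentum, finite steps, and adversarially varying $H$.

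**Grassmann optimization.** The geodesic and transport formulas are from Edelman et al. (1998), and their equal-angle forms are from PLUM. Solonko et al. (2026) prove stationarity for Muon on the Stiefel manifold. Zhang and Balzano (2016) use the product of squared principal cosines as a potential for rank-one Grassmann steps. Lemma 3 is a relative perturbation bound of the kind developed by Mathias (1993) and Li (1997).

## 3 METHOD

### 3.1 Subspaces and principal angles

Let $1\le k\le r\le m/2$, and let $\mathrm{St}(m,r)$ be the set of $m\times r$ matrices with orthonormal columns. The matrix norm $\|\cdot\|$ is spectral. For a target $U_\star\in\mathrm{St}(m,k)$ and a basis $U\in\mathrm{St}(m,r)$, put

$$P_U=I-UU^\top,\qquad C=U_\star^\top U,\qquad G=CC^\top .$$

The eigenvalues of $G$ are $\cos^2\theta_j(U)$, where $\pi/2\ge\theta_1\ge\dots\ge\theta_k\ge0$. The target lies in $\mathrm{col}(U)$ exactly when $\theta_1=0$. We call $U$ *regular* if $0\prec G\prec I$.

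### 3.2 Equal-angle steps and momentum transport

A matrix $M$ is horizontal at $U$ if $U^\top M=0$. For a compact SVD $M=L\Sigma V^\top$, let $Q=\mathrm{msign}(M)=LV^\top$. The step of angle $\eta$ and the transported momentum are

$$U^+=U+(\cos\eta-1)UQ^\top Q+\sin\eta\,Q,\qquad M^+=\cos\eta\,M-\sin\eta\,UQ^\top M.\tag{3}$$

Given horizontal descent directions $D_t$, angles $\eta_t\ge0$, and $0\le\beta<1$, we iterate

$$M_t=\beta M_{t-1}^++(1-\beta)D_t,\qquad U_{t+1}=U_t^+,\qquad M_{-1}^+=0,\tag{4}$$

where (3) is applied to $(U_t,M_t,\eta_t)$. Up to a sign convention, this is PLUM's basis update with the exact matrix sign. Write $\tau_t=\sum_{i<t}\eta_i$.

A *random step* of angle $\xi$ replaces $U$ by $\cos\xi\,U+\sin\xi\,R$, where $R$ is a fresh uniform orthonormal $r$-frame in $\mathrm{col}(U)^\perp$.

### 3.3 Losses that reward alignment

Define the convex cone

$$\mathcal K(U)=\{P_UU_\star HU_\star^\top U:\ H\succ0\}.$$

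In model (1), assume $\mathbb Ey^2<\infty$ and let

$$\mathcal L(U)=\min_g\tfrac12\mathbb E\,(y-g(U^\top x))^2.$$

The head ranges over polynomials of degree at most $p$, or over all square-integrable functions if $p=\infty$. Let $f$ be the Hermite truncation of $f_0$ at degree $p$, with $f=f_0$ for $p=\infty$. We call $f$ *nondegenerate* if it is not constant along any direction of $\mathbb R^k$.

**Proposition 1 (Descent directions).** *At every regular $U$, the negative horizontal gradient belongs to $\mathcal K(U)$ for each of the following losses.*

1. *The multi-index loss $\mathcal L$, if $f$ is nondegenerate.*
2. *The linear-layer loss $\frac12\|(UY^\top-W_\star)X\|_F^2$ at the optimal coefficients $Y=W_\star^\top U$, if $\mathrm{col}(W_\star)=\mathrm{col}(U_\star)$ and the batch $X$ satisfies $\mathrm{rank}(W_\star X)=k$.*

The proof is in Appendix B. The second case allows a different batch at every step and needs no distributional assumption.

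## 4 Theoretical Analysis

**Assumption 1 (Alignment).** *Whenever $U_t$ is regular, $D_t\in\mathcal K(U_t)$. At other iterates, $D_t$ is any horizontal matrix.*

The matrices $H$ may be chosen adversarially, with no bound on their size, conditioning, or variation. Put $\ell=\lceil\log_2(2k)\rceil$.

**Theorem 1 (Unit-speed alignment).** *Suppose Assumption 1 holds, $U_0$ is regular, and its principal angles lie in $[\alpha,\alpha+\delta]$ with $\alpha>0$. For every schedule, every $\beta$, and all $t$ and $j$,*

$$\alpha-\tau_t\le\theta_j(U_t)\le|\alpha-\tau_t|+4k\delta/j.\tag{5}$$

*If also $\alpha\le\pi/2-11\ell^2\delta$, then*

$$\theta_1(U_t)\le|\alpha-\tau_t|+20\ell^2\delta.\tag{6}$$

The proof is in Appendix C. A random basis has nearly equal angles in absolute terms, even when $r=k$. For $u>0$, set

$$\bar\theta=\arccos\sqrt{r/m},\qquad\omega=4\sqrt{(k+u)/m}.$$

**Corollary 1 (A quarter turn).** *Let $U_0$ be uniform on $\mathrm{St}(m,r)$. With probability at least $1-4e^{-u}$, every run of (4) from $U_0$ that satisfies Assumption 1 obeys*

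$$|\theta_j(U_t)-(\bar\theta-\tau_t)|\le9k\omega/j\qquad\text{for all $j$, whenever }\tau_t\le\bar\theta.$$

*If $r\ge10^4\ell^4(k+u)$, the right-hand side can be replaced by $41\ell^2\omega$.*

Any schedule whose angles sum to $\bar\theta$ therefore recovers the whole subspace to this accuracy. The number $\bar\theta$ depends only on the shape of the layer. By the speed limit (8) below, no method that rotates by at most $\eta_t$ per step can arrive appreciably sooner.

The corollary also gives the learning curve. Let $T_j$ be the normalized Hermite tensors of $f$. Formula (10) below shows that

$$\mathcal L(U_t)=\tfrac12\mathbb Ey^2-\tfrac12\sum_j\|T_j\|_F^2\cos^{2j}\vartheta_t$$

for some $\vartheta_t\in[\theta_k(U_t),\theta_1(U_t)]$. Thus $\vartheta_t$ is within $9k\omega$ of $\bar\theta-\tau_t$.

The next theorem shows that the error term is needed and that normalizing the gradient is not enough.

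**Theorem 2 (Sharpness).** *Let $k\ge2$, $\beta=0$, and let $U_0$ be uniform. Fix a finite schedule and use the population gradient for the nondegenerate link $f(w)=w_1+\epsilon\|w\|^2$. Almost surely, the following hold for every $t$.*

1. *Iteration (4) satisfies $\liminf_{\epsilon\to0}\sin^2\theta_1(U_t)\ge\chi$. Here $\chi$ depends only on $U_0$ and has the $\mathrm{Beta}(\frac{k-1}2,\frac{m-k}2)$ law, with mean $\frac{k-1}{m-1}$.*
2. *Suppose each step instead follows the geodesic with velocity $L\varphi(\Sigma/\|M\|_F)V^\top$, where $\varphi$ is continuous and $\varphi(0)=0$. Then $\liminf_{\epsilon\to0}\theta_{k-1}(U_t)\ge\theta_k(U_0)$.*

Part 2 covers normalized gradient descent and fixed Newton–Schulz polynomials followed along exact geodesics. For these rules, $k-1$ directions can remain unlearned over any prescribed horizon.

The floor in part 1 comes from the initial spread of the angles. Near the target, a random step makes the angles more nearly equal. Define a *cycle* of angle $\xi$ as a random step of angle $\xi$, followed by iteration (4), restarted with zero momentum, with step angles summing to $\xi$. One gradient step per cycle is enough.

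**Theorem 3 (Linear convergence).** *Suppose Assumption 1 holds, $0<\xi\le\pi/4$, $\theta_1(U)\le\varepsilon$, and*

$$\rho=300\,\ell^2(\varepsilon/\xi+\omega)\le1.$$

*After $J$ cycles started at $U$, the largest principal angle is at most $\rho^J\varepsilon$ with probability at least $1-4Je^{-u}$.*

Corollary 1 supplies $\varepsilon=9k\omega$. With $\xi=\pi/4$ and fixed $k,u$, this gives $\rho=O(m^{-1/2})$ for every nondegenerate link. Theorems 2 and 3 are proved in Appendix D.

These results describe the optimizer's trajectory and are not claims about oracle complexity. With exact gradients, the columns of $U$ and $D$ together already span a space containing the target. The statistical cost appears in the next section.

## 5 Learning from Samples

**Setup.** Fix $k\le r$, a finite degree $p$, and a link whose truncation $f$ is nondegenerate. For a subspace $S\subseteq\mathbb R^k$, let $\mathcal H_j^S$ project onto the Hermite products of total degree $j$ in the coordinates of $S$, using a basis adapted to $S\oplus S^\perp$. Following the variational formulation of Damian et al. (2025), define the leap exponent by

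$$s=\max_{S\ne0}\ \min\{j\ge1:\mathcal H_j^Sf\ne0\}\le p.$$

An *empirical step* uses two fresh batches of $n$ samples, $(x_i,y_i)$ and $(x_i',y_i')$. With $h_\gamma$ the orthonormal Hermite basis on $\mathbb R^r$, it computes

$$\hat g=\sum_{|\gamma|\le p}\Big(\frac1n\sum_iy_ih_\gamma(U^\top x_i)\Big)h_\gamma,\qquad \widehat M=\frac1n\sum_i\big(y_i'-\hat g(U^\top x_i')\big)P_Ux_i'\,\nabla\hat g(U^\top x_i')^\top,\tag{7}$$

and applies (3) to $\widehat M$ without momentum.

**Schedule.** Start from a uniform basis. For $i=0,\dots,r-1$, take a random step and then an empirical step, both of angle $(\log m)^{i-r}$. After this warm-up, take empirical steps with any fixed finite list of positive angles whose sum is at most $\pi/2$.

**Theorem 4 (Finite samples).** *In this setup, let $m\to\infty$ with $\mathbb Ey^4$ bounded and*

$$n\ge m^s(\log m)^{2p(r+1)+1}.$$

*At each iterate after the warm-up, all $k$ principal angles converge in probability to $\pi/2-\tau$, where $\tau$ is the sum of the angles used since the warm-up. In particular, $2r+1$ steps and $2(r+1)n$ samples suffice for $\theta_1\to0$ in probability.*

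The proof is in Appendix E. The stages of gradient flow reappear only inside the warm-up, whose total angle tends to zero.

## 6 CONCLUSION

Equal-angle steps align all hidden directions together for every loss satisfying Assumption 1, and exact parallel transport extends this to momentum. In Gaussian multi-index models with a refit head, the link affects our sample bound but not the limiting trajectory of the angles.

We do not analyze PLUM's simultaneous Muon update of the coefficients, its step allocation, or non-Gaussian nonlinear models. Once the cumulative angle passes the initial distance, Theorem 1 gives only the speed limit. Whether the exponent in Theorem 4 can be lowered to $\max\{1,s-1\}$ is left open.

# APPENDIX

## A Geometry of an equal-angle step

### A.1 The speed limit

The geodesic with horizontal velocity $D$ is $\exp(\eta\Omega)U$, where $\Omega=DU^\top-UD^\top$ and $\|\Omega\|=\|D\|$. Taking $D=Q$ gives (3). If $\|D\|\le1$, the rotation $\exp(\eta\Omega)$ moves every unit vector by an angle at most $\eta$.

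By Courant–Fischer, $\theta_j(U)=\max_S\min_{0\ne e\in S}\angle(e,\mathrm{col}(U))$, where $S$ ranges over $j$-dimensional subspaces of the target. Hence

$$|\theta_j(U^+)-\theta_j(U)|\le\eta.\tag{8}$$

### A.2 The mean angle and the transported cone

For regular $U$, define $\phi(U)\in[\theta_k,\theta_1]$ by $\tan\phi=(\prod_j\tan\theta_j)^{1/k}$.

**Lemma 1 (One step).** *Let $U$ be regular, $M\in\mathcal K(U)$, and $0\le\eta<\theta_k(U)$. Then $U^+$ is regular,*

$$\phi(U^+)\le\phi(U)-\eta,\qquad M^+\in\mathcal K(U^+),$$

*and $\mathrm{msign}(M^+)$ is the velocity of the geodesic at $U^+$.*

*Proof.* Write $M=P_UU_\star HC$. By regularity, $M$ has rank $k$ and the same row space as $C$. Let $V\in\mathrm{St}(r,k)$ span this row space. The matrix $U(I-VV^\top)$ is orthogonal to the target and is unchanged by the step. We may therefore replace $U,M$ by $UV,MV$ and assume $r=k$.

Write $M=QB$ with $B\succ0$, and put $A=C^\top HC\succ0$ and $N=HC$. Then $N$ is invertible and

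$$U_\star N=UA+QB.\tag{9}$$

Projecting onto $\mathrm{col}(U)$ and its complement gives $C^\top N=A$ and $P_UU_\star N=QB$. Thus

$$\prod_j\cos\theta_j=\frac{\det A}{|\det N|},\qquad\prod_j\sin\theta_j=\frac{\det B}{|\det N|}.$$

Two positive definite matrices can be diagonalized by one congruence. After rescaling,

$$A=X\cos\Psi\,X^\top,\qquad B=X\sin\Psi\,X^\top,$$

where $X$ is invertible and $\Psi$ is diagonal with entries $\psi_j\in(0,\pi/2)$. In particular, $\prod_j\tan\psi_j=\prod_j\tan\theta_j$.

Let $x_j$ be the columns of $X$. Multiplying (9) by $X^{-\top}$ shows that $\cos\psi_j\,Ux_j+\sin\psi_j\,Qx_j$ lies in the target. Its angle to $\mathrm{col}(U)$ is $\psi_j$. Hence $\psi_j\ge\theta_k>\eta$.

The velocity at $U^+$ is $Q^+=\cos\eta\,Q-\sin\eta\,U$, and $[U^+,Q^+]$ has orthonormal columns. In this frame, (9) becomes

$$U_\star N=U^+A^++Q^+B^+,\qquad A^+=X\cos(\Psi-\eta I)X^\top,\quad B^+=X\sin(\Psi-\eta I)X^\top.$$

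Both matrices are positive definite. So $U^+$ is regular and $\prod_j\tan\theta_j(U^+)=\prod_j\tan(\psi_j-\eta)$. Superadditivity of the geometric mean gives

$$\prod_j(\tan\psi_j-\tan\eta)^{1/k}\le\tan\phi-\tan\eta,\qquad\prod_j(1+\tan\eta\tan\psi_j)^{1/k}\ge1+\tan\eta\tan\phi.$$

Dividing yields $\tan\phi(U^+)\le\tan(\phi(U)-\eta)$.

Finally, $M^+=Q^+B$, whose sign is $Q^+$. Put $\widetilde N=N(B^+)^{-1}B$. Then

$$U_\star\widetilde N=U^+\widetilde A+M^+,\qquad\widetilde A=X\cot(\Psi-\eta I)\sin\Psi\,X^\top\succ0.$$

With $C^+=U_\star^\top U^+$, this gives $(C^+)^\top\widetilde N=\widetilde A$. Hence $\widetilde N=H^+C^+$ for $H^+=(C^+)^{-\top}\widetilde A(C^+)^{-1}\succ0$. Therefore $M^+=P_{U^+}U_\star H^+C^+\in\mathcal K(U^+)$. □

### A.3 Random subspaces

**Lemma 2 (Initial angles).** *Let $k\le r\le m-k$. A uniform $U\in\mathrm{St}(m,r)$ is regular almost surely. With probability at least $1-4e^{-u}$, all its principal angles are within $\omega$ of $\bar\theta$.*

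*Proof.* By invariance, let $U$ span the first $r$ coordinates, and let the target be the range of an $m\times k$ standard Gaussian matrix $\Gamma$. Split $\Gamma$ into blocks $\Gamma_1,\Gamma_2$ with $r$ and $m-r$ rows. Both have rank $k$ almost surely, which gives regularity.

For $d\ge k$, the singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+\sqrt{2u}$ of $\sqrt d$ with probability at least $1-2e^{-u}$ (Davidson and Szarek, 2001). Apply this to both blocks. For every unit $v$, the planar point $(\|\Gamma_1v\|,\|\Gamma_2v\|)$ is then within $\sqrt{6(k+u)}$ of $(\sqrt r,\sqrt{m-r})$. Its polar angle is $\angle(\Gamma v,\mathrm{col}(U))$. This angle differs from $\bar\theta$ by at most $\frac\pi2\sqrt{6(k+u)/m}\le\omega$. □

## B Proof of Proposition 1

Expand $f=\sum_j\langle T_j,\mathrm{He}_j\rangle/\sqrt{j!}$ with symmetric tensors $T_j$. By Mehler's formula, the optimal head has tensors $(C^\top)^{\otimes j}T_j$. As in Bietti et al. (2023),

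$$\mathcal L(U)=\tfrac12\mathbb Ey^2-\tfrac12\sum_j\langle T_j,G^{\otimes j}T_j\rangle.\tag{10}$$

The series can be differentiated termwise when $\|G\|<1$, and everywhere when $f$ is a polynomial. This gives $-P_U\nabla\mathcal L=P_UU_\star H(G)C$, where

$$v^\top H(G)v=\sum_{j\ge1}j\,\langle T_j[v],G^{\otimes(j-1)}T_j[v]\rangle\tag{11}$$

and $T_j[v]$ contracts one index with $v$. If $G\succ0$, this vanishes only when every $T_j[v]$ vanishes, that is, when $f$ is constant along $v$. Thus $H(G)\succ0$.

For the linear layer, the negative horizontal gradient is $P_UW_\star XX^\top W_\star^\top U$. Take $H=U_\star^\top W_\star XX^\top W_\star^\top U_\star\succ0$. □

## C The common trajectory

### C.1 A relative bound for the matrix sign

**Lemma 3.** *For positive definite $k\times k$ matrices $D$ and $H$,*

$$\|\mathrm{msign}(DH)-I\|\le\ell\log\frac{\lambda_{\max}(D)}{\lambda_{\min}(D)}.$$

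*Proof.* Call the logarithm $\Lambda$. Rescale $D$ so that $D=e^\Xi$ with $\|\Xi\|=\Lambda/2$. Let $O(t)=\mathrm{msign}(e^{t\Xi}H)$, so $O(0)=I$. Take an SVD $e^{t\Xi}H=L\Sigma V^\top$ with increasing singular values. Differentiating the polar decomposition gives

$$(L^\top\dot OV)_{ij}=\frac{\sigma_j-\sigma_i}{\sigma_j+\sigma_i}(L^\top\Xi L)_{ij}.$$

The multiplier equals $\mathrm{sgn}(j-i)\,[1-\kappa(\log\sigma_i-\log\sigma_j)]$, where $\kappa(x)=2/(1+e^{|x|})$.

The function $\kappa$ is even, convex on $[0,\infty)$, and decreases from $1$ to $0$ there. It is positive definite by Pólya's criterion. Entrywise multiplication by a positive semidefinite matrix with unit diagonal is a contraction. So the bracket is a multiplier of norm at most $2$.

Entrywise multiplication by $\mathrm{sgn}(j-i)$ has norm at most $\lceil\log_2k\rceil$. To see this, halve the index set recursively. At each level, the image of a matrix $X$ is block diagonal, with blocks $\begin{pmatrix}0&X_{12}\\-X_{21}&0\end{pmatrix}$ of norm at most $\|X\|$.

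Thus $\|\dot O\|\le2\ell\|\Xi\|=\ell\Lambda$. Integrate over $[0,1]$. □

### C.2 Proof of Theorem 1

We may assume $\delta>0$, since the case $\delta=0$ follows by a limit. Let $U(\tau)$ be the piecewise geodesic through the iterates, parameterized by cumulative angle, and put $a=\alpha-\tau$. By (8), $\theta_k(U(\tau))\ge a$, which is the lower bound in (5).

Lemma 1 therefore applies to every full or partial step that ends before time $\alpha$. The cone is convex, so induction keeps the momentum in it. For $\tau<\alpha$, it follows that $U(\tau)$ is regular, its velocity is the sign of an element of $\mathcal K(U(\tau))$, and

$$\phi(U(\tau))\le a+\delta.\tag{12}$$

**The upper bound in (5).** Put $x=k\delta/j\ge\delta$ and $h=\log\tan$. Write $h(\theta)=\log\theta+c(\theta)$. The function $c$ is increasing and convex, because $c'(\theta)=2/\sin2\theta-1/\theta$ is positive and increasing on $(0,\pi/2)$.

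Suppose $a\ge x$ and $\theta_j>a+2x$. All angles are at least $a$, so (12) implies

$$j\,[h(a+2x)-h(a)]<\sum_i[h(\theta_i)-h(a)]\le k\,[h(a+\delta)-h(a)].\tag{13}$$

Since $\log(1+2z)\ge z$ on $[0,1]$,

$$j\log(1+2x/a)\ge k\delta/a\ge k\log(1+\delta/a).$$

Convexity and monotonicity give $j[c(a+2x)-c(a)]\ge k[c(a+\delta)-c(a)]$. Adding these two inequalities contradicts (13). Hence $\theta_j\le a+2x$ whenever $a\ge x$.

If $\alpha\ge x$, then $\theta_j\le3x$ at time $\alpha-x$. At later times, (8) gives $\theta_j\le4x+\tau-\alpha$. If $\alpha<x$, then (8) alone gives $\theta_j\le\alpha+\delta+\tau\le|\alpha-\tau|+3x$. This proves (5).

**The bound (6).** Fix $\tau<\alpha$. Choose the basis of the target so that $C=\cos\Theta\,V^\top$ and $P_UU_\star=Z\sin\Theta$, where $V,Z$ have orthonormal columns. Elements of the cone then have the form (2). The velocity is $ZOV^\top$, with

$$O=\mathrm{msign}(\tan\Theta\cdot\cos\Theta\,H\cos\Theta).$$

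Consequently $\dot G=\sin\Theta\,O\cos\Theta+\cos\Theta\,O^\top\sin\Theta$.

The right derivative of $\lambda_{\min}(G)=\cos^2\theta_1$ equals $v^\top\dot Gv$ for some unit vector $v$ in its eigenspace. By Lemma 3,

$$\dot\theta_1=-v^\top Ov=-1+\tfrac12\|(O-I)v\|^2\le-1+\tfrac12\ell^2[h(\theta_1)-h(\theta_k)]^2.$$

Let $\Delta=\theta_1-a$ and $b=9\ell^2\delta$. The function $\Delta$ is Lipschitz, and $\Delta(0)\le\delta$. We have $h'(\theta)=\cot\theta+\tan\theta\le1/\theta+1/(\pi/2-\theta)$. So, while $\Delta\le2\delta$,

$$\dot\Delta\le4\ell^2\delta^2\big[a^{-2}+(\pi/2-a-2\delta)^{-2}\big].$$

By hypothesis, $\pi/2-\alpha-2\delta\ge b$. The integral of the right-hand side over $a\in[b,\alpha]$ is therefore at most $8\ell^2\delta^2/b<\delta$. Thus $\Delta$ cannot reach $2\delta$ while $a\ge b$.

At later times, (8) gives $\theta_1\le|\alpha-\tau|+2b+2\delta$. The same bound follows from (8) alone if $\alpha<b$. Since $2b+2\delta\le20\ell^2\delta$, this proves (6). □

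### C.3 Proof of Corollary 1

On the event of Lemma 2, apply Theorem 1 with $\alpha=\theta_k(U_0)$ and $\delta=2\omega$, and use $|\alpha-\bar\theta|\le\omega$. The condition on $r$ gives $\pi/2-\bar\theta\ge\sqrt{r/m}\ge25\ell^2\omega$, which implies the hypothesis of (6). □

## D Sharpness and random steps

### D.1 Proof of Theorem 2

Let $e$ be the first column of $U_\star$. For this link, (11) gives $H=e_1e_1^\top+4\epsilon^2G$. Given any sequence $\epsilon\to0$, pass to a subsequence along which all bases and step directions converge. We describe the limiting run.

Suppose $e=\cos\psi\,Uv+\sin\psi\,q$, where $v,q$ are unit vectors, $U^\top q=0$, and $\sin\psi\cos\psi\ne0$. The descent direction tends to $\sin\psi\cos\psi\,qv^\top$. Passing to the limit in $M^\top Q=(M^\top M)^{1/2}$ gives $q^\top Q=\pm v^\top$. Since $\|Q\|\le1$, also $Qv=\pm q$.

The step therefore rotates the pair $(Uv,q)$ within its own plane. The new $q$ is orthogonal to the new basis, and $\psi$ changes by $\mp\eta$. The initial value of $\psi$ has a density and there are finitely many sign patterns. Almost surely, $\psi$ is never a multiple of $\pi/2$, so this description holds at every step.

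The invariant plane is spanned by $e$ and the unit vector $e'$ along $(I-ee^\top)U_0U_0^\top e$. By invariance, $e'$ is uniform on the unit sphere of $e^\perp$. So $\chi=\|U_\star^\top e'\|^2$ has the stated law. The vectors $U_\star^\top e$ and $U_\star^\top e'$ are orthogonal, and every unit $q$ in the plane therefore has $\|U_\star^\top q\|^2\ge\chi$. Hence

$$\sin^2\theta_1=\|U_\star^\top P_U\|^2\ge\|U_\star^\top q\|^2\ge\chi.$$

For part 2, the velocity is a continuous function of $M\ne0$, and its limit is $\pm\varphi(1)qv^\top$. The same induction shows that only $Uv$ moves and that $\mathrm{col}(U_t)\subseteq\mathrm{col}(U_0)+\mathbb Re$. So $G_t$ is at most $G_0$ plus a positive semidefinite matrix of rank one. By interlacing, its second-largest eigenvalue is at most $\lambda_{\max}(G_0)$. This says $\theta_{k-1}(U_t)\ge\theta_k(U_0)$. □

### D.2 Proof of Theorem 3

Consider one cycle started with $\theta=\theta_1(U)\le\varepsilon$. Put $S=P_UU_\star$, so $\|S\|\le\theta$. After the random step,

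$$G'-\cos^2\xi\,I=-\cos^2\xi\,S^\top S+\sin^2\xi\,S^\top RR^\top S+\sin\xi\cos\xi\,(S^\top RC^\top+CR^\top S).$$

Choose an orthonormal $k$-frame $Z$ in $\mathrm{col}(U)^\perp$ whose span contains $\mathrm{col}(S)$. Choose $V\in\mathrm{St}(r,k)$ spanning the row space of $C$. Then $RV$ is a uniform $k$-frame in a space of dimension $m-r\ge m/2$. Since $\omega\le1/300$, this dimension exceeds $2k$. By Lemma 2, with probability at least $1-4e^{-u}$,

$$\|Z^\top RV\|\le5\sqrt{(k+u)/(m-r)}\le2\omega.$$

On this event, $\|G'-\cos^2\xi\,I\|\le\theta^2+4\omega\theta\sin\xi$.

For $\theta'\in[0,\pi/2]$,

$$|\cos^2\theta'-\cos^2\xi|=|\sin(\theta'-\xi)|\sin(\theta'+\xi)\ge\tfrac2\pi|\theta'-\xi|\sin\xi.$$

All new angles therefore lie within $d=7(\varepsilon/\xi+\omega)\theta$ of $\xi$. Moreover, $41\ell^2d\le\rho\theta\le\xi/300$. The new basis is thus regular, and (6) applies with $\alpha=\xi-d$ and $\delta=2d$. At cumulative angle $\xi$, it gives $\theta_1\le d+40\ell^2d\le\rho\theta$. Induction and a union bound finish the proof. □

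## E Proof of Theorem 4

Constants may depend on $r$, $p$, the link, the fixed list of angles, and the bound on $\mathbb Ey^4$. Functions carry the Gaussian $L^2$ norm. We write $\Pi_L$ for the projector onto a subspace $L$ and $\widehat Q=\mathrm{msign}(\widehat M)$. Inequalities between random quantities are asserted with probability tending to one.

### E.1 The empirical direction

Condition on $U$ and put $b(z)=\mathbb E[\nabla f(U_\star^\top x)\mid U^\top x=z]$. The optimal head $g$ satisfies $\nabla g=C^\top b$, and (11) reads $H=\mathbb E[bb^\top]$.

The head has finitely many coefficients, each estimated without bias and with variance $O(1/n)$. Hence, uniformly in $v\in\mathbb R^r$,

$$\|\partial_v(\hat g-g)\|=O_P(n^{-1/2})\|v\|.$$

Now condition also on $\hat g$. The term containing $\hat g\nabla\hat g$ in (7) has mean zero, because $P_Ux$ is independent of $U^\top x$. In the other term, $y$ may be replaced by $f(U_\star^\top x)$, because $x\nabla\hat g^\top$ has degree at most $p$. Gaussian integration by parts then gives the mean in

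$$\widehat Mv=P_UU_\star\,\mathbb E[b\,\partial_v\hat g]+\mathcal Ev,\qquad\|\mathcal Ev\|\le O_P(\sqrt{m/n})\,\|\partial_v\hat g\|.\tag{14}$$

The error bound is uniform in $v$. To obtain it, expand $\partial_v\hat g$ in the finite Hermite basis. For each $\gamma$, the empirical mean of $(y-\hat g)h_\gamma P_Ux$ has conditional total variance $O_P(m/n)$ by Cauchy–Schwarz.

**Lemma 4 (Detected directions).** *Let $0<\mu\le1$ and $\lambda>0$ be deterministic, with $m/(n\mu^2\lambda)\to0$. Suppose $G\succeq(\mu^2/m)I$. Uniformly over unit vectors $e$ with $H\succeq\lambda ee^\top$,*

$$\widehat Q\widehat Q^\top U_\star e=P_UU_\star e+o_P(1).$$

*Proof.* Choose $\lambda'$ with $m/(n\mu^2)\ll\lambda'\ll\lambda$, and let $\Pi$ be the spectral projector of $H$ for $[\lambda',\infty)$. Since $e^\top H^{-1}e\le1/\lambda$, we have $\|e-\Pi e\|^2\le\lambda'/\lambda\to0$.

For $a\in\mathrm{col}(\Pi)$, put $v=C^\dagger H^{-1/2}a$. Then $\partial_vg=a^\top H^{-1/2}b$ has norm $\|a\|$. Also $\|v\|\le\sqrt m\,\|a\|/(\mu\sqrt{\lambda'})$, so $\|\partial_v(\hat g-g)\|=o_P(1)\|a\|$. The entries of $H^{-1/2}b$ are orthonormal. Bessel's inequality therefore gives

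$$\mathbb E[b\,\partial_v\hat g]=H^{1/2}(a+\Delta a)$$

for a linear map $\Delta$ of norm $o_P(1)$.

Solve $a+\Pi\Delta a=H^{-1/2}\Pi e$ in $\mathrm{col}(\Pi)$. The solution has $\|a\|\le2/\sqrt{\lambda'}$, and

$$H^{1/2}(a+\Delta a)=\Pi e+H^{1/2}(I-\Pi)\Delta a=e+o_P(1).$$

The error in (14) is $O_P(\sqrt{m/(n\lambda')})=o_P(1)$. Thus $P_UU_\star e$ is within $o_P(1)$ of $\mathrm{col}(\widehat M)$. The claim follows from $\widehat Q^\top P_U=\widehat Q^\top$. □

### E.2 The warm-up

For a subspace $L\subseteq\mathbb R^k$, define $F(L)\succeq0$ by

$$v^\top F(L)v=\sum_{j<s}\|\mathcal H_j^{L^\perp}\partial_vf\|^2.$$

This matrix is continuous on subspaces of a fixed dimension. It increases with $L$, because the space of polynomials of degree less than $s$ in the $L^\perp$ coordinates does.

Put $L_0=0$ and $L_{i+1}=\mathrm{col}(F(L_i))$. These subspaces are nested. Suppose $L_{i+1}=L_i\ne\mathbb R^k$, and let $S=L_i^\perp$. Then

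$$\partial_v\mathcal H_j^Sf=\mathcal H_{j-1}^S\partial_vf=0\qquad\text{for all }v\in S,\ 1\le j\le s.$$

This forces $\mathcal H_j^Sf=0$ for $1\le j\le s$, contradicting the definition of $s$. Hence $L_r=\mathbb R^k$.

Let $\zeta=1/\log m$, $\eta_i=\zeta^{r-i}$, and $\mu=\zeta^{r+1}$. We show by induction that after $i$ rounds, for $0\le i\le r$, there is a matrix $X$ with

$$\|C\|=o_P(\eta_i),\qquad CX=\Pi_{L_i}+o_P(1),\qquad\|X\|\le2\zeta^{-r}.\tag{15}$$

For $i=0$, take $X=0$ and use $\|C\|=O_P(m^{-1/2})$.

**The random step.** Since $\|U_\star^\top R\|=O_P(m^{-1/2})$, this step preserves (15).

Write $P_UU_\star=Z(I-G)^{1/2}$ with $Z$ orthonormal, and $R=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian in $\mathrm{col}(U)^\perp$. The new overlap matrix is

$$\frac{\sin\eta_i}{\sqrt m}(I-G)^{1/2}\big(A+Z^\top\Gamma+O_P(m^{-1/2})\big),$$

where $A$ is independent of $\Gamma$. A fixed $k\times k$ matrix plus a standard Gaussian one has least singular value below $t$ with probability at most $2.35\sqrt k\,t$ (Sankar et al., 2006). Apply this to the first $k$ columns with $t=5\zeta$. After the random step, $G\succeq(\mu^2/m)I$.

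**The empirical step.** Let $\widetilde L=\mathrm{col}(CX\Pi_{L_i})$. By (15), $\widetilde L\to L_i$ in probability and $G\succeq\mu^2\Pi_{\widetilde L}$. Averaging the two lower bounds gives

$$G\succeq\tfrac12\mu^2\big(\Pi_{\widetilde L}+m^{-1}\Pi_{\widetilde L^\perp}\big).$$

Tensor powers preserve the order of positive semidefinite matrices, so (11) implies

$$H\succeq(\mu^2/2)^{p-1}m^{1-s}F(\widetilde L).$$

By continuity of $F$, we have $H\succeq\lambda\Pi_{\widehat L}$ for subspaces $\widehat L\to L_{i+1}$. Here $\lambda=c\mu^{2p-2}m^{1-s}$ for a constant $c>0$. The batch size gives $m/(n\mu^2\lambda)=O(\zeta)$, so Lemma 4 applies. Since $G=o_P(1)$, it yields

$$U_\star^\top\widehat Q\widehat Q^\top U_\star\Pi_{L_{i+1}}=\Pi_{L_{i+1}}+o_P(1).$$

Put $X^+=\widehat Q^\top U_\star\Pi_{L_{i+1}}/\sin\eta_i$. By (3) and $\|C\|=o_P(\eta_i)$,

$$C^+X^+=\cos\eta_i\,CX^++U_\star^\top\widehat Q\widehat Q^\top U_\star\Pi_{L_{i+1}}=\Pi_{L_{i+1}}+o_P(1).$$

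Also $\|X^+\|\le2\zeta^{-r}$ and $\|C^+\|\le\|C\|+\eta_i=o_P(\eta_{i+1})$. This proves (15).

### E.3 The main phase

After the warm-up, (15) gives $C=o_P(1)$ and $G\succeq\mu^2I$. Hence $H\succeq\mu^{2p-2}H(I)$, and Lemma 4 applies to every unit vector. The first step, of angle $\eta$, gives $G^+=\sin^2\eta\,I+o_P(1)$.

Now suppose $G=\cos^2\theta\,I+o_P(1)$ for a fixed $\theta\in(0,\pi/2)$. Taking polar factors,

$$C=\cos\theta\,V^\top+o_P(1),\qquad P_UU_\star=\sin\theta\,Z+o_P(1).$$

Since $n/m\to\infty$, equation (14) gives

$$\widehat M=\sin\theta\cos\theta\,ZH_0V^\top+o_P(1),\qquad H_0=H(\cos^2\theta\,I)\succ0.$$

Use $\widehat M^\top\widehat Q=(\widehat M^\top\widehat M)^{1/2}$ and continuity of the square root. They imply $Z^\top\widehat Q=V^\top+o_P(1)$, and hence $V^\top\widehat Q^\top\widehat Q=V^\top+o_P(1)$. Substituting in (3),

$$C^+=(\cos\eta\cos\theta+\sin\eta\sin\theta)V^\top+o_P(1)=\cos(\theta-\eta)V^\top+o_P(1).$$

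Induction over the fixed list of angles proves the theorem. □
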